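# The Price of Iterative Differentiation: A Tight Superpolylogarithmic Gap in Federated Hypergradient Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradients are computed either by differentiating the lower-level solver (ITD) or by approximate implicit differentiation (AID). For a strongly convex lower level with condition number $\kappa$ and Lipschitz Hessians, accelerated AID needs $\widetilde O(\sqrt\kappa)$ oracle calls. We prove that ITD cannot attain this bound through any deterministic linear-span solver, however adaptive. Its optimal complexity is
$$\sqrt\kappa\,\exp\big(\Theta\big(\sqrt{\log\kappa\,\log\log R}\big)\big),$$
where $R$ is the dimensionless Hessian Lipschitz constant and $\log^9\kappa\le\log R\le\kappa^{1/4}$. The constant in the exponent is $1+o(1)$ when $\log\log\kappa\ll\log\log R\ll\log\kappa$. For federated methods that aggregate one gradient per round, this is the round complexity. Local updates remove the gap in rounds under arbitrary heterogeneity, but they cannot remove the gap in computation.

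## 1 Introduction

Federated bilevel optimization with $m$ clients is the problem
$$\min_x\ \frac1m\sum_i f_i(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\qquad g=\frac1m\sum_i g_i .$$
Its expensive step is the hypergradient, which requires the derivative of $y^*$.

FedNest [15] uses AID: one communication loop finds $y^*$ and a second solves a linear system. Xiao and Ji [16] merged the two loops in an ITD-type estimator, AggITD. They concluded that ITD has the advantage in the federated setting, although it is the less efficient method on one machine. Both halves of this comparison rest on upper bounds for particular solvers. We ask what ITD costs when the solver is chosen optimally.

### 1.1 Main contributions

**A lower bound for all span solvers.** Our main result shows that no bound $\sqrt\kappa\,\mathrm{polylog}(\kappa R/\epsilon)$ is possible for ITD under the standard smoothness assumptions. The solver may use unlimited memory, adaptive coefficients of any size, restarts and finite differences.

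**The size of the gap.** A nested proximal solver matches the lower bound. Together, the two bounds determine the leading term of the logarithm of the overhead.

**The role of local updates.** With local updates, single-loop ITD attains the round bound of accelerated AID. The lower bound still applies to its gradient evaluations.

| Estimator | Rounds | Oracle calls per client |
|---|---|---|
| ITD through gradient descent [5, 7] | $\widetilde O(\kappa)$ | same |
| Accelerated AID | $\widetilde O(\sqrt\kappa)$ | same |
| Optimal ITD, one gradient per round (this paper) | $\sqrt\kappa\,e^{\Theta(\sqrt{\log\kappa\log\log R})}$ | same |
| ITD with local updates (this paper) | $\widetilde O(\sqrt\kappa)$ | $\widetilde O(\kappa)$ |

### 1.2 Related work

**Iterative differentiation.** Convergence of unrolled derivatives goes back to Gilbert [4]. Global rates for contractions appear in [5, 7], and local accelerated rates in [11]. Scieur et al. [14] give accelerated rates and an $\Omega(\sqrt\kappa\log(1/\epsilon))$ lower bound for quadratics, where ITD loses only a logarithm. Transient growth of the derivative is studied further in [10].

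**Stability of acceleration.** Attia and Koren [1] make Nesterov's method exponentially unstable by switching its Hessians. We use the same mechanism. Our certificates are related to algebraic stability of Runge–Kutta methods [3] and to integral quadratic constraints [8].

**Accelerated and federated solvers.** Our hard function is assembled from smoothed max functions, as in [6]. The upper bounds build on FISTA [2], Catalyst [9] and Scaffnew [12].

**Notations.** Norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants, and $\Lambda=\log\kappa$.

## 2 Federated Hypergradient Computation

### 2.1 Iterative Differentiation and Existing Approaches

ITD differentiates $f(x,y_{\rm out}(x))$, where $f$ is the averaged upper-level objective and $y_{\rm out}$ is the output of the solver. For a solver with fixed coefficients, the Jacobian is computed by a *tangent run*. This repeats the solver, replacing each call $\nabla_yg(x,y_t)$ by
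$$\nabla_y^2g(x,y_t)\,\dot y_t+j_t,\qquad j_t=\partial_x\nabla_yg(x,y_t).$$

Other forcing terms $j_t$ are also useful. With $j_t=\nabla_yf(x,y_t)$, the tangent run estimates $-(\nabla_y^2g)^{-1}\nabla_yf$ inside the lower-level loop, using one extra vector per message. For gradient steps, this is the recursion that AggITD samples. AID and truncated ITD [13] instead discard the derivative accumulated far from $y^*$.

### 2.2 Our Approach

**Our idea.** Long explicit steps amplify the derivative when the Hessian varies. An implicit step does not, but it requires an accurate solution of a smaller problem, where the same choice recurs. Each level of nesting costs a factor of about $\log R$. We show that every efficient solver contains many such levels.

**Technical challenges.** Lipschitz continuity gives nearby queries nearly equal Hessians, and a solver can exploit this to cancel errors. It can also abandon an unstable trajectory or interleave its subproblems. We use linear programming duality to obtain a measure on the queries that certifies stability. From this measure we locate a subproblem, construct a certificate for it, and repeat.

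## 3 Proposed Algorithms

Let $\varphi$ be $\mu$-strongly convex and $L$-smooth. A *block* with map $T$ and parameter $\lambda$ sets $y_{-1}=y_0$ and performs $\lceil4\sqrt{\lambda/\mu}\rceil$ steps
$$z_k=y_k+\tfrac{k-1}{k+2}(y_k-y_{k-1}),\qquad y_{k+1}=T(z_k).$$
A *plain block* uses $T(z)=z-\nabla\varphi(z)/L$ and $\lambda=L$.

With $\kappa,R$ as in Section 4.1, fix $\ell=\lceil\log_2(C\kappa R)\rceil$, $A=C\ell$ and $\kappa_j=2A^{j(j+1)}$ for all recursive calls.

**Algorithm 1: Solve$(\varphi,\mu,L,y_0)$**

1. If $L/\mu\le2$, take $\ell$ gradient steps of size $1/L$ and return.
2. Choose $j$ with $\kappa_{j-1}<L/\mu\le\kappa_j$. Set $\lambda=2L/\kappa_{j-1}$ and $T(z)=\mathrm{Solve}(\varphi+\frac\lambda2\|\cdot-z\|^2,\mu+\lambda,L+\lambda,z)$.
3. Run $\ell$ blocks with $(T,\lambda)$. Let $Q$ be the number of calls to $T$.
4. Run $CQ$ plain blocks and return.

The second algorithm averages Scaffnew over its random communication time. Assume $\kappa\ge4$, and let $p=\kappa^{-1/2}$ and $\tau=\lceil C\sqrt\kappa\log\kappa\rceil$. Gradients are taken in $y$.

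**Algorithm 2: Local updates.** Start from $y=0$ and $b_i=(\nabla g_i(0)-\nabla g(0))/(pL)$. In each round:

1. Client $i$ sets $w_0=y$ and $w_{k+1}=w_k-\nabla g_i(w_k)/L+pb_i$ for $k<\tau$.
2. It sends $v_i=\sum_{k\ge1}p(1-p)^{k-1}w_{\min(k,\tau)}$.
3. The server broadcasts $y^+=\frac1m\sum_iv_i$, and client $i$ sets $b_i^+=b_i-v_i+y^+$.

## 4 Main Results

### 4.1 Definitions and Assumptions

We use the lower-level convexity and smoothness assumptions of [16], with exact oracles.

**Assumption 1.** Each $g_i$ is $\mu$-strongly convex in $y$, with an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. At the given $x$, $\|y^*(x)\|\le D$.

Set $\kappa=L/\mu$ and $R=2+\rho D/\mu$. The solver knows these constants. The dimension is unrestricted.

**Definition 1.** A *span solver* with $N$ calls generates
$$y_t=-\sum_{s<t}a_{ts}\nabla_yg(x,y_s),\qquad t=1,\dots,N+1,$$
and outputs $y_{N+1}$. The $a_{ts}$ are arbitrary deterministic $C^1$ functions of $x$ and of the earlier values and gradients. Appending zero coordinates does not change them.

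**Definition 2.** A solver is *$\epsilon$-accurate* if $\|\partial_xy_{\rm out}-\partial_xy^*\|\le\epsilon$ on every instance. Let $N_{\rm ITD}(\kappa,R,\epsilon)$ be the least number of calls of an $\epsilon$-accurate span solver.

Equivalently, the hypergradient error is at most $\epsilon$ for every $1$-Lipschitz linear upper-level objective.

### 4.2 Estimation Properties of the Algorithms

**Proposition 1.** Algorithm 1, started at $0$ and followed by $O(\log(\kappa/\epsilon))$ plain blocks, is an $\epsilon$-accurate span solver. It makes at most
$$\sqrt\kappa\,A^2\exp\sqrt{\Lambda\log A}+C\sqrt\kappa\log(\kappa/\epsilon)\quad\text{calls.}$$

**Proposition 2.** Algorithm 2 is $\epsilon$-accurate after $O(\sqrt\kappa\log(\kappa R/\epsilon))$ rounds.

Both algorithms also give $\|y_{\rm out}-y^*\|\le\epsilon D/\kappa$. If $f$ is $M$-Lipschitz and $L_f$-smooth, the hypergradient error is therefore at most $\epsilon(M+2L_fD)$.

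### 4.3 Lower Bound and Complexity Analysis

**Theorem 1.** There is an absolute $\epsilon_0>0$ with the following property. Let $\kappa$ be sufficiently large, let $\Lambda^9\le\log R\le\kappa^{1/4}$, and put $d=(\log R)/\Lambda^8$. Then
$$N_{\rm ITD}(\kappa,R,\epsilon_0)\ \ge\ \frac{c\sqrt\kappa}{d}\,\exp\sqrt{(\Lambda-12\log\Lambda)\log d}.$$
This holds even for scalar $x$.

**Corollary 1.** In this range, for $1/R\le\epsilon\le\epsilon_0$,
$$\log\frac{N_{\rm ITD}(\kappa,R,\epsilon)}{\sqrt\kappa}=\Theta\big(\sqrt{\log\kappa\,\log\log R}\big).$$
The implied constant is $1+o(1)$ if $\log\log\kappa\ll\log\log R\ll\log\kappa$. In particular, $N_{\rm ITD}$ has no upper bound of the form $\sqrt\kappa\,\mathrm{polylog}(\kappa R/\epsilon)$.

When the clients are identical, every local gradient evaluation is a call to $\nabla_yg$. Theorem 1 therefore also bounds the total computation of federated span methods with local updates.

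## 5 Conclusions

Differentiating an entire run costs a superpolylogarithmic factor more than implicit differentiation, and we have determined that factor to leading order. Local updates move the cost from communication to computation. The gap is an asymptotic worst-case statement in high dimension. Randomized solvers and the case $R=\mathrm{poly}(\kappa)$ are not covered by our lower bound.

## References

1. A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. arXiv:2102.02167.
2. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.
3. K. Burrage, J. Butcher. Stability criteria for implicit Runge–Kutta methods. SIAM J. Numer. Anal., 1979.
4. J. C. Gilbert. Automatic differentiation and iterative processes. Optim. Methods Softw., 1992.
5. R. Grazzi, L. Franceschi, M. Pontil, S. Salzo. On the iteration complexity of hypergradient computation. arXiv:2006.16218.
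6. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
7. K. Ji, J. Yang, Y. Liang. Bilevel optimization: convergence analysis and enhanced design. ICML, 2021.
8. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.
9. H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
10. S. Mehmood, F. Knoll, P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733.
11. S. Mehmood, P. Ochs. Automatic differentiation of some first-order methods in parametric optimization. arXiv:1910.05696.
12. K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip. arXiv:2202.09357.
13. A. Shaban, C.-A. Cheng, N. Hatch, B. Boots. Truncated back-propagation for bilevel optimization. AISTATS, 2019.
14. D. Scieur, Q. Bertrand, G. Gidel, F. Pedregosa. The curse of unrolling. arXiv:2209.13271.
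15. D. A. Tarzanagh, M. Li, C. Thrampoulidis, S. Oymak. FedNest. ICML, 2022.
16. P. Xiao, K. Ji. Communication-efficient federated hypergradient computation via aggregated iterative differentiation. arXiv:2302.04969.

# Supplementary Materials

## A Proof of Propositions 1 and 2

**Lemma 1.** Let $\mathcal B$ be the ball about $y^*$ of radius $\|y_0-y^*\|$. Suppose that for all $z\in\mathcal B$ and all $u$,
$$\varphi(Tz)-\varphi(u)\le\tfrac\lambda2\big(\|z-u\|^2-\|Tz-u\|^2\big).\tag{1}$$
Then a block stays in $\mathcal B$ and halves the distance to $y^*$. Plain blocks satisfy (1).

*Proof.* This is the argument of [2]. Put $\alpha_k=2/(k+2)$ and write $z_k=(1-\alpha_k)y_k+\alpha_kv_k$. Then $y_{k+1}=(1-\alpha_k)y_k+\alpha_kv_{k+1}$. Applying (1) with $u=(1-\alpha_k)y_k+\alpha_ky^*$ gives, by induction,
$$\alpha_k^{-2}(\varphi(y_{k+1})-\varphi(y^*))+\tfrac\lambda2\|v_{k+1}-y^*\|^2\le\tfrac\lambda2\|y_0-y^*\|^2 .$$
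All iterates are convex combinations of the $v_k\in\mathcal B$, and strong convexity gives the halving. For a gradient step, (1) follows from smoothness and convexity. ∎

**Lemma 2.** Suppose all Hessians in a plain block are within $c\mu$ of $\nabla^2\varphi(y^*)$. Then every tangent run satisfies $\|\dot y_{\rm out}\|\le\frac34\|\dot y_0\|+C\max\|j_t\|/\mu$.

*Proof.* First take the Hessian constant. Lemma 1 applies to the unforced run. By (1) with $u=y_k$, the quadratic objective plus $\frac L2\|\dot y_k-\dot y_{k-1}\|^2$ is nonincreasing. An impulse $j/L$ thus changes later iterates by at most $C\sqrt\kappa\|j\|/L$. All impulses together contribute at most $C\max\|j_t\|/\mu$.

In general, treat the variation of the Hessian as forcing of size $c\mu\max\|\dot z_k\|$, and absorb it by taking $c$ small. ∎

### A.1 Proof of Proposition 1

We prove by induction on $j$ that, for $L/\mu\le\kappa_j$ and $\|y_0-y^*\|\le D$, Solve has three properties:

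- it reduces the distance to the minimizer by a factor $2^{-\ell}$;
- every tangent run satisfies $\|\dot y_{\rm out}\|\le\|\dot y_0\|+C_0\max\|j_t\|/\mu$, with $C_0$ absolute;
- it makes at most $A^{j+1}\sqrt{L/\mu}$ calls.

For $j=0$, each step contracts by $\frac12$, which gives all three.

For $j\ge1$, the subproblem has condition number at most $\kappa_{j-1}$ and the same $\rho$. Its minimizer $\hat z$ satisfies $\|z-\hat z\|\le\|z-y^*\|$. Its gradient $e$ at $Tz$ therefore satisfies $\|e\|\le2L2^{-\ell}\|z-\hat z\|\le\mu\|Tz-z\|$. Strong convexity gives
$$\varphi(u)+\tfrac\lambda2\|u-z\|^2\ge\varphi(Tz)+\tfrac\lambda2\|Tz-z\|^2+\tfrac\lambda2\|u-Tz\|^2-\tfrac{\|e\|^2}{2\mu}.$$
Since $\lambda\ge\mu$, this implies (1) and the first property.

The subproblem has forcing $j_t-\lambda\dot z$. Each call to $T$ thus has tangent at most $C(\|\dot z\|+\max\|j_t\|/\mu)$, so Step 3 amplifies by at most $C^Q$. After Step 3, Lemma 2 applies because $\rho2^{-\ell}D\le c\mu$. Step 4 removes the factor $C^Q$, which proves the second property.

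Finally, $Q\le C\ell\sqrt{L/(\mu\kappa_{j-1})}$ and $\sqrt{L/\mu}\le A^j\sqrt{\kappa_{j-1}}$. The cost is at most $CQA^j\sqrt{\kappa_{j-1}}\le A^{j+1}\sqrt{L/\mu}$.

At the top level, $j\le1+\sqrt{\Lambda/\log A}$. The Jacobian error is a tangent run with initial norm at most $\kappa$ and forcing at most $(1+\kappa)\min(L,\rho\|y_t-y^*\|)$. It is $O(\kappa^2)$ after Solve. By Lemmas 1 and 2, it decays geometrically over the remaining blocks. ∎

### A.2 Proof of Proposition 2

Subtract the fixed point $y=y^*$, $b_i=\nabla g_i(y^*)/(pL)$. The errors satisfy $w_{k+1}-pb_i=M_kw_k$ with $\|M_k\|\le1-p^2$. Square this, multiply by $(1-p)^k$ and sum. For $\tau=\infty$, Jensen's inequality gives
$$\|v_i-b_i\|^2+\tfrac p2\|v_i\|^2\le\|y\|^2+(1-p)\|b_i\|^2 .$$
Averaging over clients and using $\sum_ib_i=0$,
$$(1+\tfrac p2)\|y^+\|^2+\tfrac1m\textstyle\sum\|b_i^+\|^2\le\|y\|^2+\tfrac{1-p}m\sum\|b_i\|^2 .$$
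Truncation at $\tau$ changes $v_i$ by at most $2(1-p)^\tau(\|y\|+\|b_i\|/p)$. Hence a round contracts the norm on the left by $1-cp$, for all choices of the $M_k$.

The Jacobian errors obey a recursion of the same form, with forcing at most $\kappa^C\rho/\mu$ times the state error. After $n$ rounds they are at most $\kappa^C(1+nR)(1-cp)^n$. ∎

## B Proof of Theorem 1 and Corollary 1

After rescaling and dividing $\kappa$ by a constant, we may take $\kappa$ to be an integer and $\mu=1/\kappa$. It then suffices to use instances with strong convexity $c\mu$ and smoothness $C$. Suppose that an $\epsilon_0$-accurate solver makes $N\le\kappa$ calls. Set
$$\theta=\kappa^{-1000},\qquad\delta=\frac1{d\Lambda^4},\qquad\sigma=\theta^{10\Lambda}.$$
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

### B.1 The hard function

**A chain.** For $u\in\mathbb R^\kappa$, let $\psi(u)=\mathbb E\max_i(\varepsilon_i-u_i-6i)$. The $\varepsilon_i$ are independent, with a fixed smooth density supported in $[0,1]$. Then $\psi$ is convex and $p=-\nabla\psi$ is a probability vector. The Hessian has zero row sums, nonpositive off-diagonal entries and a bounded diagonal, so its norm is at most $C$.

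Given a threshold $\vartheta\in[1,2]$, let $\mathrm{lev}(u)$ be the largest $i$ with $|u_i|>\vartheta$, or $0$ if there is none. Then
$$p_l(u)>0\ \Longrightarrow\ u_l+6l\le u_i+6i+1\ \text{ for all } i\ \Longrightarrow\ \mathrm{lev}(u)\ge l-1.\tag{2}$$

**Gates.** Let $S$ be a smooth step from $0$ to $1$ across $[-\kappa^{-3},\kappa^{-3}]$. Put $P_j=\prod_{i>j}(1-S(|u_i|-\vartheta))$ and $P_{-1}=0$. A *window* is a function $G=P_{j_2}-P_{j_1-1}$ with $0\le j_1\le j_2\le\kappa$. It is the indicator of $j_1\le\mathrm{lev}\le j_2$ unless some $|u_i|$ is within $\kappa^{-3}$ of $\vartheta$.

For an interval $I$, put $\hat w_I=\sum_{i\in I}u_i(1-\chi(2|u_i|))$. This differs from $\sum_{i\in I}u_i$ by at most $|I|$.

**Damping.** For an integer $e\ge0$, let $\Theta_e=\theta^{-e-1}$. Let $q_e$ be a smooth convex radial function with $\nabla^2q_e\preceq I$ and $\|\nabla q_e\|\le2\Theta_e$, equal to $\|u\|^2/2$ for $\|u\|\le\Theta_e$. We take all $q_e$ to be rescalings of one function with bounded higher derivatives. Write $\nabla q_e=c_e(u)u$ and $\chi_e(u)=\chi(\theta^4\|u\|/\Theta_e)$.

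**A tree of chains.** A node $v$ of depth $b$ has variables $y_v\in\mathbb R^\kappa$, normalized as $u_v=y_v/\sigma^b$. It has a generation $e$, a gate $\gamma_v$ and a damping coefficient $\eta_v$. The last two are functions of its ancestors' variables. Define
$$s_{v,i}=\gamma_v\chi_e(u_v)p_i(u_v),\qquad\bar\eta_v=\eta_v\chi_e(u_v)c_e(u_v),\qquad s_{v,I}=\textstyle\sum_{i\in I}s_{v,i}.$$

The root has $(\gamma,\eta,e)=(1,0,0)$. Up to depth $\lceil\Lambda/\delta\rceil+1$, each node has the following children, where $G$ and $\hat w_I$ are evaluated at $u_v$.

- A *split child* $(\gamma_vG,\ \eta_v,\ e)$ for every window $G$.
- If $e<\Lambda$, a *descent child*
$$\Big(\gamma_vG\,S(\pm\hat w_I-\tau),\ \ \bar\eta_v+\frac{s_{v,I}}{\sqrt{|I|^4+\hat w_I^2}},\ \ e+1\Big)$$
for every window, sign, interval with $|I|\ge\Lambda$, and $\tau\in[0,\kappa^5]$.

The thresholds $\vartheta,\tau$ range over multiples of $\kappa^{-3}$. Each node has at most $\kappa^{20}$ children, and $\gamma_v,\eta_v\in[0,1]$. Set
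$$\varphi(y)=\frac\mu2\|y\|^2+\sum_v\sigma^{2b}\chi_e(u_v)\big[\gamma_v\psi(u_v)+\eta_vq_e(u_v)\big].$$

**Lemma 3.** We have $\frac\mu2I\preceq\nabla^2\varphi\preceq CI$ and $\|y^*\|\le C\kappa$. The normalized gradient $\xi_{v,i}=\sigma^{-b}\partial\varphi/\partial y_{v,i}$ has the form
$$\xi_{v,i}=h_vu_{v,i}-f_{v,i},\qquad|h_v-\mu-\bar\eta_v|\le\theta^3,\qquad|f_{v,i}-s_{v,i}|\le\theta^3.$$
Here $f_{v,i}=0$ if $\gamma_v=0$, or if $p_i(u_v)=0$ and $|u_{v,i}|<\frac12$. All derivatives of orders $1$ to $3$ of $u$, $\xi$ and $h$ are at most $e^{Cd\Lambda^7}$.

*Proof.* In its own variables, the term of $v$ has Hessian $\chi_e(\gamma_v\nabla^2\psi+\eta_v\nabla^2q_e)+O(\theta^4)$. The derivative of the cutoff adds an $O(\theta^4)$ multiple of $u_v$ to the normalized gradient.

Along an edge, $(\gamma,\eta)$ is multiplied by a matrix of norm at most $2$. This matrix depends only on the parent's $u$, and its derivatives up to order four are at most $\kappa^C$. Also, $\chi_e\psi$, $\chi_eq_e$ and their gradients are at most $\theta^{-3\Lambda}$.

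Hence the Hessian block of one term between its ancestors at distances $i,i'\ge0$, not both zero, has norm at most $\sigma^{(i+i')/2}$. Its contribution to the normalized gradient at distance $i\ge1$ is at most $\sigma^i$. A node has at most $\kappa^{20i}$ descendants at distance $i$, so the block row sums and the gradient contributions total at most $\theta^4$.

Descendants depend on $u_v$ in two ways. Dependence through $\chi_e$ and $c_e$ is radial, and we include it in $h_v$. Dependence through $G$, $\hat w_I$ and $p$ carries the factor $\gamma_v$, and we include it in $f_{v,i}$. Its $i$-th partial derivative vanishes when $|u_{v,i}|<\frac12$ and $p_i=0$, because $\partial_ip_l=\partial_lp_i=0$ at a zero of $p_i\ge0$.

The remaining claims follow from $\|\nabla\varphi(0)\|\le C$ and the depth bound $O(d\Lambda^5)$. ∎

### B.2 Designs and their responses

Run the solver on $\varphi$ at $x=0$, and fix its queries $y_t$ and coefficients $a_{ts}$. Every coordinate satisfies
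$$u_{v,i}(y_t)=-\textstyle\sum_sa_{ts}\,\xi_{v,i}(y_s).\tag{3}$$

Consider the norm $\max_{0\le k\le3}r^k\sup\|D^k\cdot\|$. Choose $r=e^{-Cd\Lambda^7}$ so that, on any ball of radius $4r$, each $u_{v,i}$, $\xi_{v,i}$ and $h_v$ is within $\theta^{10}$ of a constant in this norm.

Join two queries if their distance is at most $r/(2\kappa)$, and call the connected components *atoms*. Choose a representative of each atom $A$. Let $|\cdot|_A$ be the above norm on the ball of radius $r$ about it. A *field* assigns to each atom a smooth function on its ball.

A *design of tolerance $\varrho$* is a square-matrix field $H$ with $|H-S_A|_A\le\varrho$, where each $S_A$ is a constant symmetric matrix with spectrum in $[\mu/16,60]$. Its *response* to a vector field $J$ is the unique solution of
$$z_t=-\textstyle\sum_{s<t}a_{ts}\big(H(y_s)z_s+J(y_s)\big).$$

A union of atoms $U$ *drives* an atom $A$ at tolerance $\varrho$ if there are

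- a design of tolerance $\varrho$,
- a forcing $J$ that vanishes off $U$ and has norm at most $1$ on every atom, and
- a *reader* $\mathbf e$ with $|\mathbf e|_A\le\theta^3$ and $\langle\mathbf e(y_t),z_t\rangle=1$ for all queries in $A$.

**Lemma 4.** Some atom $A_*$ within $3r$ of $y^*$ is not driven by any set at tolerance $\kappa^{-3}/2$.

*Proof.* First let $H,J$ be globally defined, with $k$-th derivatives at most $(C\kappa^2/r)^k$ for $1\le k\le3$. Assume $\|J\|\le1$ and that $H$ is symmetric with spectrum in $[\mu/32,61]$. For $s=r\kappa^{-C}$, put
$$g(x,y,z)=\varphi(y)+\tfrac\mu{64}\|z\|^2+s^2\chi\Big(\tfrac{\|z\|}{\kappa^2s}\Big)\Big(\sqrt{1+s^{-2}\langle z,(H(y)-\tfrac\mu{32}I)z\rangle}-1\Big)+c_0\mu\,\chi\Big(\tfrac{\|(x,z)\|}s\Big)x\langle J(y),z\rangle .$$
The lower-level variable is $(y,z)$.

The square root is convex in $z$, and its cutoff changes the Hessian by $O(\kappa^{-2})$. The last term has Hessian $O(c_0\mu)$. The added Hessian blocks involving $y$ are $o(\mu)$ by the choice of $s$. For a small constant $c_0$, the instance is therefore admissible, with $\log(\rho D/\mu)\le Cd\Lambda^7\le\frac12\log R$.

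At $x=0$ and $z=0$, the values and gradients are those of $\varphi$. The run is thus unchanged. Along it, $\nabla_zg$ and $\nabla_y\nabla_zg$ vanish. Derivatives of the coefficients therefore do not enter the $z$-part of the Jacobian, which is $c_0\mu$ times the response. With $\epsilon_0=c_0/2$, accuracy gives
$$\|z_{N+1}+H(y^*)^{-1}J(y^*)\|\le\kappa/2.\tag{4}$$

Now take a design of tolerance $\kappa^{-3}$ and a forcing of norm at most $1$. For real $|\zeta|\le\kappa$, the field $H_{\rm sym}+\mathrm i\zeta H_{\rm skew}$ is Hermitian with spectrum in $[\mu/32,61]$. View it as real symmetric in twice the dimension. Glue it to the identity, and glue the forcing to zero, using the disjointly supported bumps
$$1-\textstyle\prod_{y_t\in A}\big(1-\chi(8\kappa\|y-y_t\|/r)\big).$$
By (4), the output response is $O(\kappa)$. It is a polynomial in $\zeta$ of degree at most $\kappa$. By the Bernstein–Walsh inequality, it is also $O(\kappa)$ at $\zeta=-\mathrm i$, which is the given design.

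Finally, let $J_*(y)=\chi(\|y-y^*\|/r)$. By (4), the scalar design $H=\mu$ has output response at least $\kappa/2$ in absolute value to $J_*$.

Suppose every atom meeting the support of $J_*$ is driven. Take the direct sum of the driving designs and this scalar design. At each such atom, couple the scalar coordinate to the corresponding design through the row $\theta^{-2}J_*\mathbf e^\top$. The tolerance is at most $\kappa^{-3}$ and the forcing has norm at most $\kappa$, so the output response is $O(\kappa^2)$. But the scalar coordinate receives the forcing $\theta^{-2}J_*$, so its response is at least $\theta^{-2}\kappa/2$. This is a contradiction. ∎

### B.3 Certificates

For a coefficient vector $\omega$, write $w=\sum\omega_{v,i}u_{v,i}$, and define $\xi$ and $f$ in the same way. A *test* is a pair $(\omega,Z)$ with the following properties:

- $\omega$ is integral, is supported on at most two nodes, and has $\|\omega\|_1\le1/\theta$;
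- $Z$ is a union of atoms;
- at every query outside $Z$, $f_{v,i}=0$ on the support of $\omega$, and the nodes involved have equal $\bar\eta_v$.

Integrals against a measure on the atoms use values at the representatives. Define
$$Q_Z(\omega)=\int_Z\Big(-\xi w+\frac{\xi^2}{16}+\frac{\mu w^2}4\Big)d\pi .$$
A nonnegative measure $\pi$ is a *certificate of tolerance $\varrho$* if

**(C1)** $\pi(A)\le\theta\pi(U)$ whenever $U$ drives $A$ at tolerance $\varrho$;

**(C2)** $Q_Z(\omega)\ge-\theta\pi(Z)$ for every test.

**Lemma 5.** Let $\kappa^{-3}/4\le\varrho\le\kappa^{-3}/2$ and $0\le\alpha\le1$. Suppose that $U$ contains $n$ queries and does not drive $A_0$ at tolerance $\varrho$. Then there is a certificate of tolerance $\varrho-\kappa^{-4}$ such that $\pi(U)<M\pi(A_0)$, where $M=\theta^{-8}e^{Cn\sqrt\alpha}$, and every test satisfies
$$Q_Z(\omega)\ge\alpha\int_{Z\cap U}w^2d\pi-\theta\pi(Z).\tag{5}$$

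*Proof.* Suppose there is no such certificate. There are finitely many tests, and finitely many driving pairs $(U',A')$ at tolerance $\varrho-\kappa^{-4}$. Farkas' lemma gives nonnegative weights $\lambda$ on the tests and $m$ on the pairs such that, at every atom,
$$\sum\lambda\mathbf 1_Z\Big(\xi w+\alpha\mathbf 1_Uw^2-\frac{\xi^2}{16}-\frac{\mu w^2}4-\theta\Big)+\mathrm{In}\ \ge\ \mathrm{Out},$$
where
$$\mathrm{In}=\mathbf 1_U+\sum m\mathbf 1_{A'},\qquad\mathrm{Out}=M\mathbf 1_{A_0}+\theta\sum m\mathbf 1_{U'} .$$
We show that $U$ drives $A_0$. We first prescribe a response and then find matrices that produce it.

*The prescribed response.* Each test contributes the block $\sqrt\lambda\,(w,(\theta u_{v,i}))$, with $(v,i)$ ranging over the support of $\omega$. By (3), this block is a response if $Hz+J$ equals $\sqrt\lambda\,(\xi,(\theta\xi_{v,i}))$ there at every query.

Outside $Z$, this holds with no forcing. Use the triangular matrix whose diagonal entries are the relevant $h_v$ and whose first row also has the entries $\omega_{v',i}(h_{v'}-h_v)/\theta$. It has tolerance $O(\theta)$.

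Each driving pair contributes its own design and its response multiplied by $\sqrt{m\theta^3}$. At any atom, these blocks need forcing of total norm at most $\theta\sqrt{\mathrm{Out}}$. Average the rescaled readers at an atom with weights proportional to $m$. This gives a reader of norm at most $(\theta^3/\sum m\mathbf 1_{A'})^{1/2}$.

*The remaining blocks.* Fix an atom. Stack the blocks of the tests whose $Z$ contains it into a vector $W$, with target $\Xi$. Let $X$ be the sum of their weights, and put $\alpha'=\alpha\mathbf 1_U$.

By Lemma 3, each coordinate has $\xi_iu_i-\xi_i^2/16-\mu u_i^2/4\ge-C\kappa$. Hence, at the representative,
$$\langle\Xi,W\rangle+\alpha'\|W\|^2+\mathrm{In}\ge\tfrac1{16}\|\Xi\|^2+\tfrac\mu4\|W\|^2+\tfrac\theta2X+\mathrm{Out}.$$
In particular, $\|\Xi\|^2+\theta X+\mathrm{Out}\le C(\|W\|^2+\mathrm{In})$. Both $W$ and $\Xi$ are within $C\theta^9\sqrt X$ of constants in the norm of the atom.

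*Case 1: $\mu\|W\|^2>8\,\mathrm{In}$.* At the representative, put $\Xi'=\Xi+(2\alpha'-\mu/16)W$. Then $\langle\Xi',W\rangle>0$ and $\|\Xi'\|^2\le48\langle\Xi',W\rangle$. The matrix
$$S_A=\frac{\Xi'\Xi'^\top}{\langle\Xi',W\rangle}+\Big(\frac\mu{16}-2\alpha'\Big)I$$
maps $W$ to $\Xi$ there, and has spectrum in $[\mu/16-2\alpha',49]$.

The missing forcing $F$ consists of $\Xi(y)-S_AW(y)$ and the inputs of the driving blocks. It has norm $O(\theta\|W\|)$. The field $\mathbf e(y)=W(y)/\|W(y)\|^2$ is a reader of norm $O(1/\|W\|)$. Adding $F\mathbf e^\top$ to the matrix supplies $F$ exactly, at tolerance $O(\theta)$.

*Case 2: $\mu\|W\|^2\le8\,\mathrm{In}$.* Take $S_A=I$. The missing forcing $F$ has norm $O(\sqrt{\kappa\,\mathrm{In}})$. If $\mathrm{In}\le2\cdot\mathbf 1_U$, supply it as external forcing. Otherwise $\sum m\mathbf 1_{A'}\ge\mathrm{In}/2$, and we add $F\mathbf e^\top$ using the averaged reader. This also costs tolerance $O(\theta)$.

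The prescribed functions are now the response to a forcing of norm $O(\sqrt\kappa)$ supported on $U$. At $A_0$ we have $\mathrm{Out}\ge M$, so there is a reader of norm $O(\sqrt{\kappa/M})$.

*Restoring positivity.* At the atoms of $U$ in Case 1, replace $S_A$ by $S_A+\zeta I$. For $\zeta\in[2\alpha,3]$, the result is a design of tolerance $\varrho$. Its response is a polynomial in $\zeta$ of degree at most $n$.

Interpolation at the $n+1$ Chebyshev extremal points of $[2\alpha,3]$ gives
$$z_t(0)=\sum_ic_iz_t(\zeta_i)\ \text{ for all } t,\qquad\sum_i|c_i|=\cosh\Big(n\operatorname{arccosh}\tfrac{3+2\alpha}{3-2\alpha}\Big)\le e^{Cn\sqrt\alpha}.$$
Take the direct sum of these $n+1$ designs, use the reader $(c_i\mathbf e)_i$, and normalize the forcing. By the choice of $M$, this shows that $U$ drives $A_0$, a contradiction. ∎

For $\omega$ supported on one node, define the quadratic form $E(\omega)=\int(fw+f^2)\,d\pi$. Given a test $(\omega,Z)$, write $\bar E=E(\omega)+\theta\pi(Z)$. Since $\xi=hw-f$ with $0.9\mu\le h\le2$,
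$$E(\omega)\ge Q_Z(\omega)+\tfrac14\int_Z(hw^2+f^2)\,d\pi .$$
Together with (C2), this gives, with norms in $L^2(Z,\pi)$,
$$Q_Z(\omega)\le\bar E,\qquad\int_Z(hw^2+f^2+\xi^2)\,d\pi\le C\bar E,\qquad\|w\|^2\le C\kappa^2\big(\|f\|^2+\theta\pi(Z)\big).\tag{6}$$

### B.4 The descent lemma

A node is *sharp* if, on the queries, its gate is the indicator of a union of atoms $Y_v$. Let $|Y_v|$ be the number of queries in it.

There are at most $\kappa^2$ numbers $|u_{v,i}(y_t)|$. We can therefore always choose $\vartheta$ at distance more than $\kappa^{-3}$ from all of them. Likewise, every unit interval contains a $\tau$ that avoids the values of $\pm\hat w_I$. We use only such thresholds. Levels are then constant on atoms, and the children we use are sharp.

Let $\mathbf 1_v$ be the coefficient vector that sums the coordinates of $v$. A sharp node $v$ with $\pi(Y_v)>0$ is *$T$-stiff* if
$$E(\mathbf 1_{v'})\ge T\,\pi(Y_{v'})^2/\pi(Y_v)$$
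for every sharp $v'$ that is reached from $v$ by zero or more split edges and has $\pi(Y_{v'})\ge\pi(Y_v)/\kappa$. For such a node, put
$$n=|Y_v|,\qquad\beta=n/\sqrt T,\qquad\nu=n/T.$$

**Lemma 6.** Suppose $v$ is $T$-stiff for a certificate of tolerance $\varrho\in[\kappa^{-3}/4,\kappa^{-3}/2]$, with $T\le\kappa$ and $\nu\le\Lambda^{-5}$. Suppose also that its depth and generation satisfy $n\le\kappa\min\{(1-\delta)^b,\delta^e\}$. Then some descendant satisfies the same count bound and is $T'$-stiff, with $T'\le\kappa$, for a certificate of tolerance $\varrho-\kappa^{-4}$. Moreover,
$$1\le n'\le\delta n,\qquad\beta'\le\beta/d,\qquad\nu'\le\nu\max(1,\beta)/d .$$

*Proof.* **Step 1: concentrate the queries at one level.** While no level holds more than a fraction $1-\delta$ of the current queries, move to the split child for the level with the largest mass per query. The count bound ensures that this child exists.

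We stop at a set $Y$ whose relative mass $p=\pi(Y)/\pi(Y_v)$ is at least $|Y|/n\ge1/\kappa$. Replace $T$ by $pT$ and $n$ by $|Y|$. This increases neither $\beta$ nor $\nu$. Call the final node $v$ and omit its subscript. Then $E(\mathbf 1)\ge T\pi(Y)$, and all but $\delta n$ queries of $Y$ lie at one *heavy* level.

**Step 2: find a deep atom.** Let $K=\lfloor c\sqrt T\rfloor$. We claim that some atom $A_0\subset Y$ of level at least $K$ has $\pi(A_0)>\theta\pi(Y)$.

Otherwise these levels have total mass at most $\kappa\theta\pi(Y)$. Use tests with $Z=Y$. By (6), $\|u_i\|^2\le C\kappa^2\pi(Y)$. Split $\mathbf 1=\omega_-+\omega_+$ into the indices $i\le K$ and $i>K$.

By (2), the $s_i$ with $i>K$ are supported on levels at least $K$. Cauchy–Schwarz gives $E(\omega_+)\le\pi(Y)$. On lower levels $|u_K|\le2$, so $s_i>0$ implies $u_i\le6K+3$. With $\omega_i$ the $i$-th unit vector, it follows that $\sum_{i\le K}E(\omega_i)\le CK\pi(Y)$.

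Since $E\ge-\theta\pi(Y)$ on tests,
$$E(\omega_-)=K\sum_{i\le K}E(\omega_i)-\sum_{i<l\le K}E(\omega_i-\omega_l)\le CK^2\pi(Y).$$
The parallelogram identity now gives $E(\mathbf 1)\le CK^2\pi(Y)$. This is impossible for small $c$, and the claim follows.

By (C1), $Y$ does not drive $A_0$. Apply Lemma 5 with $U=Y$ and $\alpha=C_1\Lambda^2/K^2$, where $C_1$ is a large constant. We have $\alpha\le1$ because $T\ge1/\nu\ge\Lambda^5$. From now on, $\pi$ is this new certificate.

**Step 3: choose a block of levels.** Define
$$M_j=\pi(Y\cap\{\mathrm{lev}\ge j\}),\qquad m_j=\int s_{[j,\kappa]}\,d\pi\le M_{j-1}.$$
Let $Z_i$ consist of the atoms of $Y$ with level at least $i-1$, or with $|u_i|\ge\frac14$ at the representative. Then $(\omega_i,Z_i)$ is a test. Markov's inequality and (6) give
$$\pi(Z_i)\le C\kappa^2M_{i-1},\qquad M_j\le C\kappa^2m_j+C\kappa^5\theta M_{j-1}.\tag{7}$$

Partition $\{0,\dots,K\}$ into *blocks* according to the value of $\lfloor\log(M_0/M_j)/(20\Lambda)\rfloor$. Lemma 5 gives $\log(M_0/M_K)\le C\Lambda(1+\beta)$, so the number of blocks is $B\le C(1+\beta)$.

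Consider a block of length $l\ge K/(4B)$, and put $k=\lfloor l/(100\Lambda)\rfloor$. Since $l\ge c/(T^{-1/2}+\nu)\ge c\Lambda^{5/2}$, we have $k\ge\Lambda$.

After the first index of the block, (7) gives $M_j\le C\kappa^2m_j$. Thus $m_j$ varies by a factor at most $\kappa^{23}$ there. By pigeonhole, this range contains indices $j$ and $j+2k$ with $m_{j+2k}\ge m_j/2$. Put
$$I=[j,j+k),\qquad w=\sum_{i\in I}u_i,\qquad Z_I=\bigcup_{i\in I}Z_i,\qquad V=\int s_{[j,\kappa]}|w|\,d\pi .$$
All sets $Z_i$ with $i\ge j$ together have mass at most $\kappa^{27}m_j$. The error terms containing $\theta$ below are therefore $o(m_j)$.

If $i\ge j+2k$ and $s_i>0$, then (2) gives $w\ge ku_i+5k^2$. Also, (6) gives $\int s_iu_i\,d\pi\ge-2\int s_i\,d\pi$ up to such error terms. Summing over these $i$,
$$V\ge k^2m_j.\tag{8}$$

The test for $w$ on $Z_I$ consequently has $\bar E\le CV$. By (5) and (6),
$$\alpha\|w\|^2\le CV,\qquad\|w\|^2\le C\kappa^2m_j.\tag{9}$$
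Since $V\le\sqrt{m_j}\|w\|$, we obtain $V\le C\kappa m_j$ and $k^2\le C/\alpha$, with $C$ independent of $C_1$. For $C_1$ large, every block therefore has length at most $K/100$.

The *window* of a block is its union with the next block. Discard

- the last two blocks;
- the at most two blocks whose window contains the heavy level;
- the blocks shorter than $K/(4B)$;
- the remaining blocks whose window holds more than $8\delta nl/K$ queries.

Windows that avoid the heavy level hold at most $2\delta n$ queries in total. So each of the last two classes has total length at most $K/4$, and some block survives. Fix it, together with its $j,k,I,w,V$.

**Step 4: choose the descent child.** The support of $s_{[j,\kappa]}$ lies at levels at least $j-1$. The levels beyond the window have mass at most $\kappa^{-20}M_j$. By (9), these levels and the set $|\hat w_I|>\kappa^5$ contribute $o(m_j)$ to $V$. By (8), the set $|\hat w_I|\le k^2/8$ contributes at most $V/4$.

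A dyadic decomposition of the rest gives a sign and a threshold $\tau\in[k^2/10,\kappa^5]$ for which
$$Y'=Y\cap\{\text{level in the window}\}\cap\{\pm\hat w_I>\tau\}$$
satisfies
$$\tau\pi(Y')\ge cV/\Lambda .\tag{10}$$
This is the set of a sharp descent child. On it, $\pm w\ge\tau/2$. Its count satisfies $1\le n'\le\min\{\delta n,\ C\delta\Lambda nk/K\}$.

**Step 5: the child is stiff.** Take a sharp node reached from this child by zero or more split edges. Let its set be $Y''$, with $\pi(Y'')\ge\pi(Y')/\kappa$. Primes on $u,h,w,\xi,f,E$ now refer to this node, with $w'$ the sum of all its coordinates.

Let $Y_\infty$ be the union of the atoms containing a query with $\|u'\|>\Theta_{e+1}$. Applying (6) to each coordinate on $Y''\cup Y_\infty$ gives
$$\pi(Y_\infty)\le C\kappa^3\Theta_{e+1}^{-2}\,\pi(Y'').\tag{11}$$

Put $Z=Z_I\cup Y_\infty$, which contains $Y''$. Outside $Z$ we have $s_I=0$, and the two nodes have equal $\bar\eta$. Hence $aw\pm bw'$ defines a test on $Z$ for all positive integers $a,b\le\kappa^{40}$.

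Take inner products in $L^2(Z,\pi)$. The mixed term of $Q_Z$ is
$$\mathcal M=\langle f',w\rangle+\langle f,w'\rangle-\langle(h+h'-\tfrac\mu2)w,w'\rangle+\tfrac18\langle\xi,\xi'\rangle .$$
By (C2) and (6),
$$|\mathcal M|\le C\tfrac abV+\tfrac ba\bar E'+\theta\pi(Z).\tag{12}$$

We claim that the last three terms of $\mathcal M$ are $O(\sqrt{V\bar E'})$. Put $\eta_+=s_I/\sqrt{k^4+\hat w_I^2}$. Then $h'\le2h+\eta_+$ everywhere. Outside $Y_\infty$, we also have $\eta_+\le h'$ and $h\le2h'$. By (8),
$$\int\eta_+w^2\,d\pi+\int s_I\sqrt{k^4+\hat w_I^2}\,d\pi\le CV .$$
Weighted Cauchy–Schwarz and (6) now bound everything except $\int_{Y_\infty}(s_I+\bar\eta|w|)|w'|\,d\pi$. The damping ensures $\bar\eta|w|\le2\sqrt\kappa\,\Theta_e$. Since $\Theta_e/\Theta_{e+1}=\theta$, this integral is at most $\kappa^{20}\theta\sqrt{V\bar E'}$ by (11) and (6). The claim follows.

Let $\Delta=\tau\pi(Y'')$, so that $\kappa^{-2}\le\Delta/V\le\kappa^{35}$. We have $f'=1+O(\kappa\theta^3)$ on $Y''\setminus Y_\infty$, and $f'\ge-\kappa\theta^3$ on $Y''$. Also, $f'$ vanishes off $Y''$. Therefore $|\langle f',w\rangle|\ge\Delta/4$.

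Choose $a/b$ within a factor of two of $c\Delta/V$. Then (12) gives
$$c\Delta\le C\sqrt{V\bar E'}+CV\bar E'/\Delta ,$$
so $\bar E'\ge c\Delta^2/V$. The term $\theta\pi(Z)$ is $o(\Delta^2/V)$. By (10),
$$E'\ge\frac{c\tau^2\pi(Y'')^2}{V}\ge\frac{ck^2}{\Lambda}\cdot\frac{\pi(Y'')^2}{\pi(Y')} .$$

The child is thus $T'$-stiff with $T'=ck^2/\Lambda$. Using $k\ge cK/(\Lambda(1+\beta))$ and the bound on $n'$,
$$\beta'\le C\delta\Lambda^{3/2}\beta,\qquad\nu'\le C\delta\Lambda^3(1+\beta)\nu .$$
Since $\delta=1/(d\Lambda^4)$, the lemma follows. ∎

### B.5 Proof of Theorem 1

Let $\pi$ be the unit mass at the atom $A_*$ of Lemma 4. It satisfies (C1) at tolerance $\kappa^{-3}/2$. At $A_*$ we have $|\xi_{v,i}|\le2\theta^{10}$, so (C2) also holds.

Consider the root, or any sharp split descendant of it whose set contains $A_*$. Its damping is zero. By Lemma 3, its coordinates at $A_*$ are $O(\kappa)$ and sum to $(1+o(1))\kappa$. Hence the root is $\kappa/2$-stiff, with
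$$\beta_0=N\sqrt{2/\kappa},\qquad\nu_0=\beta_0\sqrt{2/\kappa}.$$

Suppose that
$$\nu_0\prod_{i\ge1}\max(1,\beta_0d^{-i})\le\Lambda^{-5}.$$
Then the hypothesis on $\nu$ persists under repeated use of Lemma 6. In fewer than $\Lambda$ applications the count falls below one, which is impossible.

The reverse inequality therefore holds. Taking logarithms shows that $\beta_0>1$ and
$$\log\beta_0+\frac{(\log\beta_0)^2}{2\log d}\ge\frac{\Lambda-11\log\Lambda}2 .$$
Thus $\log\beta_0\ge\sqrt{(\Lambda-11\log\Lambda)\log d}-\log d$. Undoing the constant rescaling of $\kappa$ proves the theorem. ∎

### B.6 Proof of Corollary 1

In the stated range, $\frac19\log\log R\le\log d\le\Lambda/4$ and $\log A=\log\log R+O(1)$. Theorem 1 and Proposition 1 give the first claim.

If $\log\log\kappa\ll\log\log R\ll\log\kappa$, then $\log d\sim\log A\sim\log\log R$. The factors $d$ and $A^2$ then contribute only lower-order terms, which gives the second claim.

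For the last claim, take $\log R=\Lambda^9$. The overhead $\exp(c\sqrt{\Lambda\log\Lambda})$ exceeds every fixed power of $\Lambda$. ∎
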